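\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Path}{\operatorname{Path}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Strict Depth Hierarchy for Multilayer ReLU Networks\\
in the Mean Field Limit, in Every Dimension $d\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once a neural network has infinitely many neurons per layer, does it still gain from having more layers? For networks with controlled weights, a second hidden layer is known to help. We show that in every fixed input dimension $d\ge2$, so does each further layer. For every $L\ge1$ we construct a mean field ReLU network with $L+1$ hidden layers and all parameters in $[-1,1]$. Networks with $L$ hidden layers, of any width, can approximate it to accuracy $\epsilon$ in $L^1([-1,1]^d)$ only if their path norm, and hence their weight decay cost, grows at least as a power of $1/\epsilon$. The power is small and depends only on $L$. Consequently the function spaces of ReLU networks with bounded weights, or with finite weight decay cost, increase strictly at every depth. A second construction gives the same conclusion for the product of spectral norms. The proofs remove one layer from a competing network by zooming in on the points of a slightly bent grid.
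\end{abstract}

\section{Introduction}

The mean field (MF) formalism of Nguyen \cite{Ngu19} describes a very wide multilayer network by one probability measure per layer, each neuron being a function on the neurons of the layer below. The widths disappear from this description, but the depth does not. One would like to know whether the depth is really a property of the limiting function. With infinitely many neurons available, it is conceivable that two or three hidden layers can do the work of any number of them.

Since one hidden layer already approximates every continuous function, the question must take the size of the weights into account. The MF scaling does so: its weights are of order one, and the statics in \cite[Appendix B]{Ngu19} assume bounded weight functions. The question is therefore whether a MF network with bounded weights can be rewritten with fewer layers and weights that are still bounded, even if only in an averaged sense.

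We show that in general it cannot, at any depth, as soon as the input has two coordinates. This is in contrast with finite networks whose weights are unrestricted: in the plane, every finite ReLU network can be rewritten exactly with two hidden layers \cite{ABMM18}.

\subsection{Notations, definitions and conventions}

Inputs range over $[-1,1]^d$, and $\|\cdot\|_{L^1}$ refers to the uniform probability measure on this cube. We write $\sigma(t)=\max\{t,0\}$. An activation $\varphi$ is \emph{regular} if it is Lipschitz and $\varphi'$ has bounded variation on $\R$. Examples are the ReLU $\sigma$, the leaky ReLU, $\tanh$, softplus and GELU. For a function $g$ on a set $D$, $\Lip(g;D)$ is its Lipschitz constant with respect to the $\ell^\infty$ norm. Thus $\langle w,x\rangle+b$ has Lipschitz constant $\|w\|_1$.

A \emph{MF network} $\W$ with $L$ hidden layers consists of probability spaces $(\Omega_\ell,\rho_\ell)$ for $\ell\le L+1$, where $\Omega_{L+1}$ is a single point, together with measurable weights and biases
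\[
w_1:\Omega_1\to\R^d,\qquad w_\ell:\Omega_\ell\times\Omega_{\ell-1}\to\R\quad(\ell\ge2),\qquad b_\ell:\Omega_\ell\to\R .
\]
Its pre-activations are $H_1(\xi;x)=\langle w_1(\xi),x\rangle+b_1(\xi)$ and
\begin{equation}\label{eq:forward}
H_\ell(\xi;x)=b_\ell(\xi)+\int w_\ell(\xi,\xi')\,\varphi\big(H_{\ell-1}(\xi';x)\big)\,\rho_{\ell-1}(\mathrm{d}\xi'),
\end{equation}
where the integrals are assumed to converge absolutely. The output is $\hat y(x;\W)=H_{L+1}(x)$.

This is the notation of \cite{NP20}. The formal system of \cite{Ngu19} is the case where a neuron is identified with its own parameters and its incoming weight function. Conversely, a network with countable $\Omega_\ell$ is put in that form by merging identical neurons and averaging their outgoing weights, which preserves any uniform bound on the weights. A \emph{finite network} is one where each $\rho_\ell$ is uniform on $n_\ell<\infty$ points.

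We measure size by the \emph{weight decay cost} and the \emph{path norm} \cite{NTS15}:
\[
\|\W\|^2=\sum_{\ell=1}^{L+1}\|w_\ell\|_{L^2}^2,\qquad
\Path(\W)=\int|w_{L+1}(\xi_L)|\cdots|w_2(\xi_2,\xi_1)|\,\|w_1(\xi_1)\|_1\prod_{\ell\le L}\rho_\ell(\mathrm{d}\xi_\ell).
\]
Neither involves the biases. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pathL2}
\Path(\W)\le\sqrt d\,\prod_\ell\|w_\ell\|_{L^2}\le\sqrt d\,\|\W\|^{L+1}.
\end{equation}
For a finite ReLU network, dividing the activations of layer $\ell$ by $\sqrt{n_\ell}$ turns $\|\W\|^2$ into the usual sum of squared Frobenius norms, so this cost is not special to the MF scaling. For a finite network with weight matrices $W_\ell$, we also let $\Spec(\W)$ be the product of the spectral norms of $W_1,W_2/n_1,\dots,W_{L+1}/n_L$.

\subsection{A motivating example: one input variable}\label{sec:1d}

When $d=1$, depth adds nothing. A ReLU network of finite path norm computes a difference of two convex Lipschitz functions (see the proofs of Lemmas \ref{lem:embed} and \ref{lem:budget}). Its second derivative is then a finite measure, and
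\[
f(x)=f(-1)+f'(-1^+)\,\sigma(x+1)+\int_{(-1,1)}\sigma(x-s)\,f''(\mathrm{d}s).
\]
After normalizing the measure, this is a MF network with one hidden layer and bounded weights. This collapse is known; see \cite{SESS19,NN26}.

The example shows that a network has a fixed budget of curvature, whatever its depth. If it has kinks at $m$ places, they have size $O(1/m)$ on average, and on a line the first layer can already spend this budget in any way it likes. In the plane the budget allows kinks of size $1/m$ near each of $m^2$ grid points. However, the kinks of the first layer lie on straight lines. If no line passes close to three of the points, the first layer can supply only $1/m^2$ per point. We exploit this gap once for each layer.

\subsection{Contributions}

\begin{theorem}\label{thm:main}
Let $d\ge2$, $L\ge1$ and $\gamma=4\cdot25^L$. There is a MF ReLU network with $L+1$ hidden layers, countably many neurons, and all weights and biases in $[-1,1]$, whose output $f^*$ has the following property. Every MF network $\W$ with $L$ hidden layers and a regular activation $\varphi$ satisfies
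\[
\|f^*-\hat y(\cdot;\W)\|_{L^1}\ge c\,\big(1+\Path(\W)\big)^{-\gamma},
\]
where $c>0$ depends only on $L$ and $\varphi$. Moreover $f^*$ is a uniform limit of finite ReLU networks with $L+1$ hidden layers and all weights and biases in $[-1,1]$.
\end{theorem}

The deeper network obeys a uniform bound on every parameter. The shallower one may have any widths and any biases, and pays only for its path norm. One function therefore separates consecutive depths for uniformly bounded weights, for weight decay and for the path norm simultaneously.

The quantity $\Spec$ can stay bounded while the path norm diverges, as it does for matrices with independent entries of variance $1/n$. It needs a different target.

\begin{theorem}\label{thm:spec}
Let $d\ge2$ and $L\ge1$. There is a function $f^\circ$ which is a uniform limit of finite ReLU networks with $L+1$ hidden layers and $\Spec\le1$, and a constant $c=c(L)>0$, such that every finite ReLU network $\W$ with $L$ hidden layers satisfies
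\[
\|f^\circ-\hat y(\cdot;\W)\|_{L^1}\ge c\,\big(1+\Spec(\W)\big)^{-8\cdot49^L}.
\]
\end{theorem}

A power law is the strongest form such a bound can take in a fixed dimension. Indeed any Lipschitz function is within $\epsilon$ of a network with one hidden layer and path norm $O(\epsilon^{-(d+1)/2})$ \cite[Theorem 2.1]{YZ23}. We have not optimized the exponents. The theorems concern representation; we do not prove that training a deeper network finds $f^*$ or $f^\circ$.

\subsection{Outline}

Section \ref{sec:three} introduces the construction and uses it to separate three-layers networks from two-layers networks. Section \ref{sec:multi} treats all depths and proves Theorem \ref{thm:main}, with two auxiliary lemmas deferred to Appendices \ref{app:embed} and \ref{app:single}. Section \ref{sec:cons} gives consequences for the statics and the dynamics. Appendix \ref{app:spec} proves Theorem \ref{thm:spec}.

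\subsection{Related works}

Rigorous multilayer MF limits were obtained in \cite{AOY19,NP20}, among others. The associated function spaces include the neural tree spaces of E and Wojtowytsch \cite{EW20}, the neural Hilbert ladders of Chen \cite{Che24}, the representation cost spaces of Ongie and Parhi \cite{OP26}, and the deep variation spaces of Nakhleh and Nowak \cite{NN26}.

The closest earlier results separate one hidden layer from two. Ongie et al.\ \cite{OWSS20} gave such a separation for norm-bounded networks, and Chen \cite{Che24} transferred it to ladders. Quantitative separations of these two depths appear in \cite{POW24,Dep26}, and a separation by MF training appears in \cite{RZG23}. Whether such spaces keep growing with the depth or eventually saturate is raised in \cite[Section 5.2]{NN26}. Corollary \ref{cor:spaces} answers this for the ReLU.

A larger literature separates depths by width \cite{ES16,Tel16}. Safran \cite{Saf26} recently proved an exponential width separation between all adjacent depths, in growing dimension and for data far from the origin. Here the dimension and the domain are fixed and the width is free. The barriers of \cite{VS20} concern superpolynomial bounds in growing dimension, and do not apply.

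Several ingredients are classical. Removing one layer at a time by restricting the input is the standard approach to lower bounds for bounded-depth circuits \cite{FSS84,Has86,IPS97}. Folding the input by a zigzag goes back to \cite{MPCB14,Tel16}, and ReLU networks are known to be differences of convex functions \cite{ZNL18}. What we add is a restriction under which a network of any width loses a layer, while its norm shrinks by as much as the target does.

\section{Depth separation in three-layers networks}\label{sec:three}

Until the end of Section \ref{sec:multi}, and in the appendices, we take $d=2$ and $Q=[-1,1]^2$ unless stated otherwise. For functions, $\|\cdot\|_\infty$ is the supremum over $Q$.

\subsection{Setting: A bent grid and a folding layer}

\subsubsection*{The grid.}

Fix an integer $m\ge64$, and put $\eta=m^{-5}$ and $r=m^{-8}$. For $i=(j,k)\in\{0,\dots,m-1\}^2$ define
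\[
q(i)=(2k^2,\,j^2),\qquad z_i=\frac{i+\eta\,q(i)}{m},\qquad Q_i=z_i+rQ,\qquad I_j=\Big[\frac{j-1/4}{m},\frac{j+1/4}{m}\Big].
\]
We write $\E_i$ for the average over these $m^2$ indices.

\begin{lemma}\label{lem:grid}
Let $1\le R\le m/64$. Then $z_i+RrQ\subset I_j\times I_k$, and no line meets three of the squares $z_i+RrQ$.
\end{lemma}

\begin{proof}
The inclusion follows from $2\eta m^2+mRr\le1/4$.

Take distinct indices $i_0,i_1,i_2$, and for $s=1,2$ put $a_s=i_s-i_0$ and $a_s'=q(i_s)-q(i_0)$. Then
\[
D:=\det(a_1+\eta a_1',\,a_2+\eta a_2')=D_0+\eta D_1+\eta^2D_2,
\]
where $D_0,D_1,D_2$ are integers, $|D_1|\le6m^3$ and $|D_2|\le4m^4$. If $D_0\ne0$ then $|D|\ge1/2$.

If $D_0=0$, then $a_s=t_su$ for a nonzero integer vector $u$ and distinct nonzero integers $t_1,t_2$. Since $q$ is quadratic, $a_s'=t_sv+t_s^2q(u)$ for a vector $v$ that does not depend on $s$. Hence
\[
D_1=t_1t_2(t_2-t_1)\det(u,q(u))=t_1t_2(t_2-t_1)(u_1^3-2u_2^3).
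\]
This is nonzero because $2^{1/3}$ is irrational, so $|D|\ge\eta(1-4/m)$. In both cases $|D|\ge\eta/2$.

Now pick one point in each of the three squares, and multiply all coordinates by $m$. The two difference vectors lie within $2\varrho$ of $a_s+\eta a_s'$ in the $\ell^\infty$ norm, where $\varrho=Rm^{-7}$. Also $\|a_s+\eta a_s'\|_\infty\le m$. So their determinant differs from $D$ by at most $8m\varrho+8\varrho^2\le16m\varrho\le\eta/4$, and the three points are not collinear.
\end{proof}

The \emph{zoom} of a function $g$ at the square $Q_i$ is
\[
g^{(i)}(y)=g(z_i+ry)/r .
\]
Zooming is linear, commutes with $\sigma$ and preserves Lipschitz constants. Since the squares are disjoint subsets of $Q$,
\begin{equation}\label{eq:zoom}
\|g\|_{L^1}\ge m^2r^3\,\E_i\|g^{(i)}\|_{L^1}.
\end{equation}

\subsubsection*{The fold.}

Define a zigzag $Z$ and a staircase $S$ on $\R$ by
\[
Z(t)=t-j/m,\qquad S(t)=\eta j^2/m\qquad\text{for }t\in I_j .
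\]
We extend them continuously, linearly between consecutive intervals and by constants at both ends. Their breakpoints are among the $2m$ endpoints of the intervals $I_j$. At each breakpoint the slope of $Z$ jumps by at most $2$, and that of $S$ by at most $4m^{-4}$. The map
\[
\Psi(x)=\big(Z(x_1)-2S(x_2),\;Z(x_2)-S(x_1)\big)
\]
equals $x-z_i$ on $I_j\times I_k$. For $F:\R^2\to\R$, let
\begin{equation}\label{eq:fold}
T_mF(x)=\kappa r\,F\big(\Psi(x)/r\big),\qquad\kappa=\frac1{16m}.
\end{equation}
Then $(T_mF)^{(i)}=\kappa F$ on $Q$ for every $i$.

\begin{lemma}\label{lem:fold}
If $F$ is a finite ReLU network with $\ell$ hidden layers and all parameters in $[-1,1]$, then $T_mF$ is one with $\ell+1$ hidden layers and all parameters in $[-1,1]$. The new layer has $4m$ neurons.
\end{lemma}

\begin{proof}
Expanding $Z$ and $S$ over their breakpoints gives
\[
\kappa\Psi(x)=v_0+\frac1{4m}\sum_{s=1}^{4m}v_s\,\sigma(x_{a(s)}-\tau_s),
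\]
with $a(s)\in\{1,2\}$, $|\tau_s|\le1$, $\|v_s\|_1\le1$ and $\|v_0\|_1\le\kappa$. This is the new first layer.

Let $\lambda=\kappa r$. By homogeneity of $\sigma$, the function $\lambda F(\cdot/\lambda)$ is computed by the network of $F$ with all biases multiplied by $\lambda$. Its composition with $\kappa\Psi$ is $T_mF$. In this composition, a first-layer neuron $(w,b)$ of $F$ becomes a second-layer neuron with weights $\langle w,v_s\rangle$ and bias $\lambda b+\langle w,v_0\rangle$. These lie in $[-1,1]$.
\end{proof}

\subsection{The first layer under the zoom}

\begin{lemma}\label{lem:first}
Let $A$ be affine with $\Lip(A;Q)\le1$. Then $\sigma(A)^{(i)}=A_i+e_i$ on $Q$, where $A_i$ is affine and $\E_i\|e_i\|_\infty\le2/m^2$.
\end{lemma}

\begin{proof}
The function $\sigma(A)$ is affine on $Q_i$ unless $A$ takes both a positive and a negative value there. By Lemma \ref{lem:grid} this happens for at most two indices. For those, let $A_i$ be the constant $\sigma(A)^{(i)}(0)$, so that $\|e_i\|_\infty\le1$.
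\end{proof}

Let $F_1(x)=\sigma(x_1)$. For every affine $A$,
\begin{equation}\label{eq:base}
\|F_1-A\|_{L^1}\ge1/8 .
\end{equation}
Indeed the even part of $F_1-A$ is $|x_1|/2$ minus a constant, and $|x_1|/2$ is uniform on $[0,1/2]$.

The three-layers network $T_mF_1$ has parameters in $[-1,1]$. Suppose that a finite two-layers ReLU network of path norm $K$ computes the same function. Summing Lemma \ref{lem:first} over its neurons and using \eqref{eq:base} gives $\kappa/8\le2K/m^2$, that is, $K\ge m/256$.

\subsection{Discussions}

\paragraph{The bend.} On a straight grid a line meets $m$ squares, and the error in Lemma \ref{lem:first} would be as large as the signal $\kappa$. The staircase that bends the grid is so flat that it costs almost nothing, and it needs no extra layer.

\paragraph{The obstacle to iterating.} Suppose that a network of norm $K$ computes $T_mF$. Lemma \ref{lem:first} suggests that its zoom is close to a network with one layer fewer. But this zoom computes $\kappa F$, so we would obtain a network for $F$ of norm $K/\kappa$, which is too large to be useful. We need the nonlinear part of the zoom to have norm $O(\kappa K)$. The curvature budget of Section \ref{sec:1d} provides exactly this.

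\section{Depth separation in multilayer networks}\label{sec:multi}

\subsection{Setting: Convex classes of networks}

Let $\B_0$ be the set of affine functions $A$ on $Q$ with $\|A\|_\infty\le1$. Let $\B_{\ell+1}$ be the set of finite sums $\sum_s\lambda_sg_s$ with $\sum_s|\lambda_s|\le1$ and $g_s\in\B_\ell\cup\sigma(\B_\ell)$. On the linear span of $\B_\ell$ define the norm $\|g\|_{[\ell]}=\inf\{K>0:g\in K\B_\ell\}$. Then
\begin{equation}\label{eq:norms}
\|A\|_{[0]}=\|A\|_\infty,\qquad\|g\|_\infty\le\|g\|_{[\ell+1]}\le\|g\|_{[\ell]},\qquad\|\sigma(g)\|_{[\ell+1]}\le\|g\|_{[\ell]}.
\end{equation}
Let $\overline\B_\ell$ be the uniform closure of $\B_\ell$. The next lemma is proved in Appendix \ref{app:embed}.

\begin{lemma}\label{lem:embed}
If $\W$ has $L$ hidden layers, a regular activation $\varphi$ and finite path norm, then $\hat y(\cdot;\W)-\hat y(0;\W)$ belongs to $C_\varphi^L\Path(\W)\,\overline\B_L$, where $C_\varphi$ depends only on $\varphi$.
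\end{lemma}

\subsection{Eliminating one layer}

We measure the nonlinearity of $g$ on $Q_i$ by the seminorm
\[
\omega_i(g)=\inf_{A\text{ affine}}\Lip(g-A;Q_i).
\]

\begin{lemma}[Curvature budget]\label{lem:budget}
For every $\ell$ and every $g\in\B_\ell$, we have $\E_i\,\omega_i(g)\le32/m$.
\end{lemma}

\begin{proof}
Every $g\in\B_\ell$ equals $u-v$ with $u$ and $v$ convex and $1$-Lipschitz on $Q$. Indeed this holds for $\ell=0$, it is preserved by the sums that define $\B_{\ell+1}$, and $\sigma(u-v)=\max\{u,v\}-v$. So it suffices to show $\sum_i\omega_i(u)\le16m$ for such a function $u$.

Let $\mathsf e_1,\mathsf e_2$ be the coordinate vectors, and put
\[
D_i=\sum_{a=1,2}\Big[u\Big(\frac{i+\mathsf e_a}m\Big)+u\Big(\frac{i-\mathsf e_a}m\Big)-2u\Big(\frac im\Big)\Big].
\]
Along each of the $2m$ rows and columns the second differences telescope to at most $2/m$. Hence $\sum_iD_i\le4$.

Subtract from $u$ a supporting affine function at $i/m$, and call the result $\tilde u$. Then $\tilde u\ge0$, and $D_i$ is the sum of its values at the four points $(i\pm\mathsf e_a)/m$. By convexity $0\le\tilde u\le D_i$ on their convex hull, which contains $i/m+Q/(2m)$. Any segment in $i/m+Q/(4m)$ can be prolonged by $1/(4m)$ inside this larger square, and slopes of $\tilde u$ increase along it. So $\tilde u$ is $4mD_i$-Lipschitz on $i/m+Q/(4m)\supset Q_i$. Thus $\omega_i(u)\le4mD_i$.
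\end{proof}

\begin{lemma}[Elimination]\label{lem:elim}
Let $\ell\ge1$ and $g\in\B_\ell$. There are decompositions $g^{(i)}=A_i+g_i+e_i$ on $Q$, with $A_i$ affine, such that
\[
\E_i\|g_i\|_{[\ell-1]}\le\frac{2^{\ell+8}}m,\qquad\E_i\|e_i\|_\infty\le\frac2{m^2}.
\]
\end{lemma}

\begin{proof}
We prove this with $C_\ell=257(2^{\ell-1}-1)\le2^{\ell+8}$ in place of $2^{\ell+8}$. The conclusion is preserved by sums $\sum_s\lambda_sg_s$ with $\sum_s|\lambda_s|\le1$. So the case $\ell=1$ follows from Lemma \ref{lem:first}, with $g_i=0$.

Assume the statement for $\ell$. Let $u\in\B_\ell$, with decompositions $u^{(i)}=A_i+g_i+e_i$. By \eqref{eq:norms} these also serve for $u$ at level $\ell+1$. It remains to find decompositions $\sigma(u)^{(i)}=A_i'+g_i'+e_i'$.

If $u\ge0$ on $Q_i$, we keep the decomposition of $u^{(i)}$. If $u\le0$ on $Q_i$, we take all three terms to be zero. Otherwise we set
\[
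A_i'=0,\qquad g_i'=\sigma(A_i+g_i),\qquad e_i'=\sigma(u^{(i)})-g_i' .
\]
Then $|e_i'|\le|e_i|$. To bound $g_i'$ we must bound $A_i$.

In this third case $u$ takes both signs on $Q_i$. So each of the functions $v=\sigma(u)$ and $v=\sigma(-u)$ vanishes on a nonempty open subset of $Q_i$. Restricting to that subset shows $\Lip(A;Q_i)\le\Lip(v-A;Q_i)$ for every affine $A$. Hence $\Lip(v;Q_i)\le2\omega_i(v)$. Since $v^{(i)}$ has a zero in $Q$, which has diameter $2$, we get $\|v^{(i)}\|_\infty\le4\omega_i(v)$. Writing $\bar\omega_i=\omega_i(\sigma(u))+\omega_i(\sigma(-u))$, we obtain
\[
\|A_i\|_\infty\le\|u^{(i)}\|_\infty+\|g_i\|_\infty+\|e_i\|_\infty\le4\bar\omega_i+\|g_i\|_{[\ell-1]}+\|e_i\|_\infty .
\]
By \eqref{eq:norms}, $\|g_i'\|_{[\ell]}\le\|A_i\|_\infty+\|g_i\|_{[\ell-1]}$. Therefore, in all three cases,
\[
\|g_i'\|_{[\ell]}\le4\bar\omega_i+2\|g_i\|_{[\ell-1]}+\|e_i\|_\infty,\qquad\|e_i'\|_\infty\le\|e_i\|_\infty .
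\]
Since $\sigma(\pm u)\in\B_{\ell+1}$, Lemma \ref{lem:budget} gives $\E_i\bar\omega_i\le64/m$. So $\E_i\|g_i'\|_{[\ell]}\le(257+2C_\ell)/m=C_{\ell+1}/m$.
\end{proof}

\subsection{From one layer to the hierarchy}

We call $F$ \emph{$(\ell,\epsilon,K)$-hard} if
\[
\|F-A-g\|_{L^1}\ge\epsilon\Big(1-\frac{\|g\|_{[\ell]}}K\Big)
\]
for every affine $A$ and every $g$ in the span of $\B_\ell$. This property persists when $\epsilon$ or $K$ is decreased. By \eqref{eq:base}, $F_1$ is $(0,1/8,K)$-hard for every $K>0$.

\begin{lemma}\label{lem:lift}
If $F$ is $(\ell-1,\epsilon,K)$-hard and $m\ge\max\{64,K/\epsilon\}$, then $T_mF$ is $(\ell,\,\epsilon m^{-24},\,2^{-\ell-13}K)$-hard.
\end{lemma}

\begin{proof}
Let $A$ be affine and $N>\|g\|_{[\ell]}$. Apply Lemma \ref{lem:elim} to $g/N$ and multiply the decompositions by $N$. The hardness of $F$, applied to $g_i/\kappa$, gives
\[
\|\kappa F-A^{(i)}-A_i-g_i\|_{L^1}\ge\kappa\epsilon-\frac\epsilon K\|g_i\|_{[\ell-1]} .
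\]
Since $(T_mF)^{(i)}=\kappa F$, it follows from \eqref{eq:zoom} that
\begin{equation}\label{eq:lift}
\|T_mF-A-g\|_{L^1}\ge m^2r^3\kappa\epsilon\,\Big(1-\frac{\E_i\|g_i\|_{[\ell-1]}}{\kappa K}-\frac{\E_i\|e_i\|_\infty}{\kappa\epsilon}\Big).
\end{equation}
As $\kappa m=1/16$, the two subtracted terms are at most $2^{\ell+12}N/K$ and $32N/(m\epsilon)\le32N/K$. Also $m^2r^3\kappa\ge m^{-24}$. We conclude by letting $N$ decrease to $\|g\|_{[\ell]}$.
\end{proof}

\begin{proposition}\label{prop:finite}
Let $n\ge64$ be an integer. Put $m_\ell=n^{2\cdot25^{\ell-1}}$ and $F_{\ell+1}=T_{m_\ell}F_\ell$. Then $F_{L+1}$ is a finite ReLU network with hidden widths $4m_L,\dots,4m_1,1$ and all parameters in $[-1,1]$. It is $(L,\,n^{1-2\cdot25^L},\,n/\Lambda)$-hard, where $\Lambda=\prod_{\ell=1}^L2^{\ell+13}$.
\end{proposition}

\begin{proof}
Let $\epsilon_\ell=n^{1-2\cdot25^{\ell-1}}$. Then $m_\ell=n/\epsilon_\ell$ and $\epsilon_{\ell+1}=\epsilon_\ell m_\ell^{-24}$. The function $F_1$ is $(0,\epsilon_1,n)$-hard. Apply Lemmas \ref{lem:fold} and \ref{lem:lift} $L$ times.
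\end{proof}

So the separation already holds for explicit finite networks: rewriting $F_{L+1}$ with one hidden layer fewer requires a path norm that grows as a power of its width. The next lemma, proved in Appendix \ref{app:single}, combines such networks into one target. Distances are in $L^1$.

\begin{lemma}\label{lem:single}
Let $M=2^{L+2}$ and $\gamma\ge1$. Let $(\cC(K))_{K>0}$ be an increasing family of sets of integrable functions such that $s(g-g')\in\cC(2|s|K)$ whenever $g,g'\in\cC(K)$ and $s\ne0$. Let $G_1,G_2,\dots$ be uniformly bounded continuous functions on $Q$. Suppose that for some $c_0\in(0,1]$ and all $k\ge1$,
\[
\dist\big(G_k,\cC(c_0M^{2k})\big)\ge c_0M^{-(\gamma-1)k}.
\]
Then there are $\theta_k\in[0,1]$ and $c=c(c_0,L,\gamma)>0$ such that $f_\theta=\sum_k\theta_k2^{-(L+1)k}G_k$ satisfies $\dist(f_\theta,\cC(K))\ge cK^{-\gamma}$ for all $K\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
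Let $\cC(K)=\{A+g:A\text{ affine},\ \|g\|_{[L]}\le K\}$. Let $G_k$ be the network of Proposition \ref{prop:finite} with $n=M^{2k}\ge64$. The hypotheses of Lemma \ref{lem:single} hold with $c_0=1/(2\Lambda)$ and $\gamma=4\cdot25^L$. Let $f^*=f_\theta$. Passing to the uniform closure of $\cC(K)$ does not change the distance, so Lemma \ref{lem:embed} gives the lower bound for $d=2$.

For $d>2$, regard $f^*$ as a function of $(x_1,x_2)$ only. Fixing $x_3,\dots,x_d$ in $\W$ gives a planar network whose path norm is no larger. We apply the planar bound and integrate over these coordinates.

It remains to realize $f^*$. In each hidden layer take the disjoint union of the neurons of $G_1,G_2,\dots$, and spread mass $2^{-k}$ uniformly over the $k$-th block. Keep the weights inside each block, and put zero weights between different blocks. Multiply the biases of block $k$ in layer $\ell$ by $2^{-(\ell-1)k}$. By \eqref{eq:forward} and homogeneity, the pre-activations of block $k$ in layer $\ell$ are $2^{-(\ell-1)k}$ times those of $G_k$. Finally multiply the output weights of block $k$ by $\theta_k$. Each $G_k$ has zero output bias, so the output is $f^*$, and all parameters lie in $[-1,1]$.

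For a partial sum of the series, replace the omitted blocks by one neuron with zero parameters. The masses are then rational, so replicating neurons gives a finite network. These partial sums converge uniformly to $f^*$.
\end{proof}

\section{Consequences of the hierarchy}\label{sec:cons}

\subsection{Statics: function spaces and regularized risk}

\begin{corollary}\label{cor:spaces}
Let $d\ge2$. Each of the following sets of functions on $[-1,1]^d$, defined by ReLU networks with $L$ hidden layers, is strictly increasing in $L\ge1$:
\begin{enumerate}
\item outputs of MF networks with bounded parameters;
\item outputs of MF networks with square-integrable parameters;
\item uniform limits of finite networks with bounded weight decay cost;
\item uniform limits of finite networks with bounded path norm;
\item uniform limits of finite networks with bounded $\Spec$.
\end{enumerate}
\end{corollary}

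\begin{proof}
The sets are nested because $t=\sigma(t)-\sigma(-t)$. The function $f^*$ belongs to the first four sets at depth $L+1$. By Theorem \ref{thm:main} and \eqref{eq:pathL2}, it belongs to none of them at depth $L$. The fifth case is Theorem \ref{thm:spec}.
\end{proof}

The second family corresponds to the neural Hilbert ladders of \cite{Che24} with biases, and the fourth to the neural tree spaces of \cite{EW20}. For the first four families, Section \ref{sec:1d} shows that the condition $d\ge2$ is necessary.

Now let $x$ be uniform on $[-1,1]^d$ with $d\ge2$, and let $\mathcal R(\W)=\E\big[(f^*(x)-\hat y(x;\W))^2\big]$. Put $\Gamma=(L+1)\gamma$. By Theorem \ref{thm:main} and \eqref{eq:pathL2}, every network with $L$ hidden layers and a regular activation satisfies
\begin{equation}\label{eq:risk}
\mathcal R(\W)\ge c\,(1+\|\W\|^2)^{-\Gamma}.
\end{equation}
In this section $c>0$ depends only on $d$, $L$ and $\varphi$.

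\begin{corollary}
Let $0<\lambda\le1$. The infimum of $\mathcal R(\W)+\lambda\|\W\|^2$ is at most $(d+L+1)\lambda$ over MF ReLU networks with $L+1$ hidden layers. It is at least $c\lambda^{\Gamma/(\Gamma+1)}$ over those with $L$ hidden layers.
\end{corollary}

\begin{proof}
The upper bound is attained or improved by the network of Theorem \ref{thm:main}. For the lower bound, use the penalty if $\|\W\|^2\ge\lambda^{-1/(\Gamma+1)}$, and \eqref{eq:risk} otherwise.
\end{proof}

\subsection{Dynamics: a bound that is uniform in the width}

With the learning rates of \cite{Ngu19}, continuous-time training is the gradient flow of $\mathcal R$ for the $L^2$ metric on the parameters. To avoid questions of differentiability, we assume only the energy inequality of such a flow. The argument is that of Wojtowytsch and E \cite{WE20}.

\begin{corollary}
Let $(\W^t)_{t\ge0}$ be MF networks with $L$ hidden layers and a regular activation, on fixed spaces $(\Omega_\ell,\rho_\ell)$. Suppose that the weights form an absolutely continuous curve in $L^2$ with $\int_0^t\|\frac{\mathrm d}{\mathrm ds}\W^s\|^2\,\mathrm ds\le\mathcal R(\W^0)$ for all $t$. Then
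\[
\mathcal R(\W^t)\ge c\,\big(1+\|\W^0\|^2+t\,\mathcal R(\W^0)\big)^{-\Gamma}.
\]
If $\mathcal R(\W^t)\to0$, then $\|\W^t\|\to\infty$.
\end{corollary}

\begin{proof}
By Cauchy--Schwarz, $\|\W^t\|\le\|\W^0\|+\sqrt{t\,\mathcal R(\W^0)}$. Both claims follow from \eqref{eq:risk}.
\end{proof}

\appendix

\section{From mean field networks to the convex classes}\label{app:embed}

We prove Lemma \ref{lem:embed}. The expansion of an activation in ReLUs is standard; see \cite{LMW20}.

We use the following fact. Suppose that $u_\xi\in P(\xi)\overline\B_\ell$ is jointly measurable in $(\xi,x)$, and that $\mu$ is a signed measure with $\int P\,\mathrm d|\mu|<\infty$. Then $\int u_\xi\,\mu(\mathrm d\xi)$ belongs to $(\int P\,\mathrm d|\mu|)\,\overline\B_\ell$. Indeed $\overline\B_\ell$ is closed, convex and symmetric in $C(Q)$, so by the Hahn--Banach theorem it suffices to test against finite measures on $Q$, where Fubini's theorem applies.

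Let $C_\varphi=\sup|\varphi'|+2|\varphi''|(\R)$. Fix $a\in\R$ and put $\psi(t)=\varphi(a+t)-\varphi(a)$. For $|t|\le P$,
\[
\psi(t)=\psi'(0^-)\,t+\int_{[0,P]}\sigma(t-s)\,\psi''(\mathrm ds)+\int_{[-P,0)}\sigma(s-t)\,\psi''(\mathrm ds).
\]
If $u\in P\overline\B_\ell$ and $|s|\le P$, then $|u|\le P$ and $\pm(u-s)\in2P\overline\B_\ell$. Hence
\begin{equation}\label{eq:act}
\varphi(a+u)-\varphi(a)\in C_\varphi P\,\overline\B_{\ell+1}.
\end{equation}

Define $P_1(\xi)=\|w_1(\xi)\|_1$ and $P_\ell(\xi)=\int|w_\ell(\xi,\xi')|P_{\ell-1}(\xi')\rho_{\ell-1}(\mathrm d\xi')$, so that $P_{L+1}=\Path(\W)$. We claim that whenever $P_\ell(\xi)<\infty$,
\[
H_\ell(\xi;\cdot)-H_\ell(\xi;0)\in C_\varphi^{\ell-1}P_\ell(\xi)\,\overline\B_{\ell-1}.
\]
This is clear for $\ell=1$. For $\ell\ge2$, almost every $\xi'$ with $w_\ell(\xi,\xi')\ne0$ has $P_{\ell-1}(\xi')<\infty$. Apply \eqref{eq:act} with $a=H_{\ell-1}(\xi';0)$, and integrate as in \eqref{eq:forward}. The case $\ell=L+1$ is the lemma. \qed

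\section{One target for all norms}\label{app:single}

We prove Lemma \ref{lem:single}. Draw the $\theta_k$ independently and uniformly from $[0,1]$. Put
\[
K_k=c_0M^k/4,\qquad\delta_k=c_0M^{-\gamma k}/4,\qquad\mathcal E_k=\{\theta:\dist(f_\theta,\cC(K_k))<\delta_k\}.
\]
The set $\mathcal E_k$ is open in the product topology, hence measurable.

Suppose that $\theta,\theta'\in\mathcal E_k$ differ only in the $k$-th coordinate, and by at least $2^{-k-1}$. Then $f_\theta-f_{\theta'}=sG_k$ with $|s|\ge M^{-k}/2$. Subtracting the two approximants and dividing by $s$ gives
\[
\dist\big(G_k,\cC(4M^kK_k)\big)<4M^k\delta_k,
\]
which contradicts the hypothesis. So $\mathcal E_k$ has probability at most $2^{-k-1}$, and some $\theta$ lies in none of these sets.

Fix such a $\theta$. Given $K\ge1$, take the least $k\ge1$ with $K_k\ge K$. Then $M^k\le4MK/c_0$, and so $\dist(f_\theta,\cC(K))\ge\delta_k\ge cK^{-\gamma}$. \qed

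\section{Depth hierarchy for the spectral norm}\label{app:spec}

We prove Theorem \ref{thm:spec}. As before it suffices to treat $d=2$. The scheme is the same, with the two scales $1/m$ and $1/m^2$ replaced by their square roots, up to an arbitrarily small power of $m$. A Sobolev bound takes the place of convexity.

\subsection{Preliminaries}

Let $\cS_\ell(K)$ be the set of maps
\[
G(x)=W_{\ell+1}\,\sigma\big(\cdots\sigma(W_1x+b_1)\cdots\big)+b_{\ell+1}
\]
from $\R^2$ to a Euclidean space, with $\ell$ hidden layers and $\prod_s\|W_s\|_{\rm op}\le K$. The members of $\cS_0(K)$ are affine. We need three properties.

\paragraph{(S1)} \emph{If $G\in\cS_\ell(K)$ and $G'\in\cS_\ell(K')$, then $G+G'\in\cS_\ell(K+K')$.} This is clear for $\ell=0$. For $\ell\ge1$, rescale $G$ by homogeneity so that its first and last matrices have norm at most $\sqrt K$ and the others at most $1$. Do the same for $G'$, and run the two networks in parallel.

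\paragraph{(S2)} \emph{On a bounded set, each $G\in\cS_\ell(K)$ agrees with a member of $\cS_{\ell+1}(K)$.} Indeed $G=\sigma(G+b)-b$ there when $b$ is large.

\paragraph{(S3)} Let $D$ be an interval or a square, let $1<\alpha<3/2$, and put $[u]=\inf_{c\in\R}\|u-c\|_{H^\alpha(D)}$. For vector-valued $u$ put $[u]^2=\sum_p[u_p]^2$. \emph{For $G\in\cS_\ell(K)$ and $\chi:D\to\R^2$, we have $[G\circ\chi]\le CK[\chi]$, where $C$ depends only on $\ell$, $\alpha$ and $D$.}

To see this, note that $[\cdot]$ comes from an inner product, so $[Wu+b]\le\|W\|_{\rm op}[u]$. It then suffices to show $[\sigma(u)]\le C[u]$ for scalar $u$. We use the theorem of Bourdaud and Meyer \cite{BM91} and Oswald \cite{Osw92}: for $0<\alpha<3/2$ and real $u\in H^\alpha(\R^k)$, one has $\|\,|u|\,\|_{H^\alpha}\le C_{\alpha,k}\|u\|_{H^\alpha}$. By extension and restriction it also holds on $D$.

Since $\alpha>1$, the space $H^\alpha(D)$ embeds in $C(D)$. If $u$ has no zero, then $\sigma(u)$ is $u$ or $0$. If $u$ has a zero, then $|c|\le\sup_D|u-c|\le C\|u-c\|_{H^\alpha}$ for every constant $c$. So $\|u\|_{H^\alpha}\le C[u]$, and the theorem gives $[\sigma(u)]\le C[u]$. This proves (S3).

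Taking $\chi$ to be the identity on a square $D\ni0$, the same embedding gives
\begin{equation}\label{eq:sup}
\sum_p\sup_D|G_p-G_p(0)|^2\le CK^2\qquad\text{for }G\in\cS_\ell(K).
\end{equation}

\subsection{Eliminating one layer}

\begin{lemma}\label{lem:elimS}
Let $L\ge1$, $0<\delta<1$ and $m\ge64\cdot3^L$, and let $g\in\cS_L(1)$ be scalar. Then $g^{(i)}=A_i+g_i+e_i$ on $Q$, with $A_i$ affine and $g_i\in\cS_{L-1}(\nu_i)$, where
\[
\E_i\nu_i\le Cm^{-1/2+\delta},\qquad\E_i\|e_i\|_\infty\le C/m,\qquad C=C(L,\delta).
\]
\end{lemma}

\begin{proof}
Rescale so that every matrix has norm at most $1$. Let $H_1,\dots,H_{L+1}=g$ be the vectors of pre-activations, and let $R=3^L$.

\paragraph{Step 1.} Fix $i$ and consider the zoomed network on $RQ$. Freeze each first-layer neuron that changes sign on $RQ$ at its value at $y=0$. Call the resulting pre-activations $\tilde H_2,\dots,\tilde H_{L+1}$. Then $\tilde H_2$ is affine on $RQ$, and for $y\in RQ$ and $\ell\ge2$,
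\[
\|\tilde H_\ell(y)-H_\ell^{(i)}(y)\|_2\le\varepsilon_i:=R\Big(\sum_{p\text{ frozen}}\|w_p\|_1^2\Big)^{1/2},
\]
where the $w_p$ are the rows of $W_1$. We have $\sum_p\|w_p\|_1^2\le2\|W_1\|_{\rm F}^2\le4$. By Lemma \ref{lem:grid} each neuron is frozen for at most two indices $i$. Hence $\E_i\varepsilon_i^2\le8R^2/m^2$.

\paragraph{Step 2.} Write $\Delta_{a,t}u=u(t\mathsf e_a)+u(-t\mathsf e_a)-2u(0)$. Let $\mu_i$ be the maximum of $\|\Delta_{a,t}\sigma(H_\ell^{(i)})\|_2$ over $\ell\le L$, $a\in\{1,2\}$ and $t\in\{3,9,\dots,3^L\}$. We claim that
\begin{equation}\label{eq:mu}
\E_i\mu_i^2\le Cm^{-1+2\delta}.
\end{equation}

Take $\alpha=3/2-\delta/8$. Fix $\ell$, $t$ and a row $k$, and consider the curve $\chi(s)=(s,\,k/m+S(s))$ for $s\in[-1,1]$. For $s\in I_j$ it runs horizontally through $z_{(j,k)}$. The slope jumps of $S$ have absolute sum at most $1$, so $[\chi]\le C$. By (S3), $u=\sigma(H_\ell\circ\chi)$ satisfies $[u]\le C$.

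Let $\zeta_j$ be the first coordinate of $z_i$, for $i=(j,k)$. Then $\Delta_{1,t}\sigma(H_\ell^{(i)})$ is $t$ times the difference between the averages of $u'$ over $[\zeta_j,\zeta_j+tr]$ and over $[\zeta_j-tr,\zeta_j]$. Both intervals lie in $I_j$. By Jensen's inequality,
\[
\|\Delta_{1,t}\sigma(H_\ell^{(i)})\|_2^2\le Cr^{2\alpha-3}\iint_{I_j\times I_j}\frac{\|u'(s)-u'(s')\|_2^2}{|s-s'|^{2\alpha-1}}\,\mathrm ds\,\mathrm ds' .
\]
The sum of these integrals over $j$ is at most $C[u]^2$, and $r^{2\alpha-3}=m^{2\delta}$. Summing over the $m$ rows and dividing by $m^2$ gives the bound for $a=1$. For $a=2$ use the curves $(j/m+2S(s),\,s)$. This proves \eqref{eq:mu}.

\paragraph{Step 3.} Fix $i$ and put $\beta=\mu_i+\varepsilon_i$. We show by induction on $\ell=2,\dots,L+1$ that on the square $3^{L+1-\ell}Q$,
\[
\tilde H_\ell=A+G,\qquad A\text{ affine},\quad G\in\cS_{\ell-2}(C\beta).
\]
For $\ell=2$ take $G=0$. Assume the claim for some $\ell\le L$, and put $\varrho=3^{L-\ell}$, so that it holds on $3\varrho Q$. We may assume $G(0)=0$. Write $A_p(y)=\langle v_p,y\rangle+c_p$ and $\bar G_p=\sup_{3\varrho Q}|G_p|$. By \eqref{eq:sup}, $\sum_p\bar G_p^2\le C\beta^2$.

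Let $J$ be the set of $p$ for which $\tilde H_{\ell,p}$ takes both signs on $\varrho Q$. For $p\in J$ we have $|c_p|\le2\varrho\|v_p\|_\infty+\bar G_p$. A direct computation gives
\[
\Delta_{a,t}\sigma(A_p)=\sigma\big(t|v_{p,a}|-|c_p|\big).
\]
Take $t=3\varrho$, and choose $a$ with $|v_{p,a}|=\|v_p\|_\infty$. Replacing $A_p$ by $\tilde H_{\ell,p}$ changes the second difference by at most $4\bar G_p$. Hence
\[
\varrho\|v_p\|_\infty\le5\bar G_p+\sum_{a=1,2}|\Delta_{a,3\varrho}\sigma(\tilde H_{\ell,p})|\qquad(p\in J).
\]
By Step 1, $\|\Delta_{a,3\varrho}\sigma(\tilde H_\ell)\|_2\le\mu_i+4\varepsilon_i$. Therefore $\sum_{p\in J}\|v_p\|_2^2\le C\beta^2$.

Let $\Pi_J$ be the coordinate projection onto $J$, so that $\Pi_JA\in\cS_0(C\beta)$. Let $\Pi_+$ be the projection onto the coordinates of $\tilde H_\ell$ that are nonnegative on $\varrho Q$. On $\varrho Q$,
\[
\sigma(\tilde H_\ell)=\Pi_+A+\big[\Pi_+G+\sigma(\Pi_JA+\Pi_JG)\big].
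\]
By (S1) and (S2), the term in brackets agrees there with a member of $\cS_{\ell-1}(C\beta)$. Applying $W_{\ell+1}$ and adding the bias completes the induction.

The case $\ell=L+1$ gives the lemma, with $\nu_i=C(\mu_i+\varepsilon_i)$ and $e_i=g^{(i)}-\tilde H_{L+1}$.
\end{proof}

\subsection{A more efficient fold}

Call a scalar network \emph{$B$-admissible} if its first hidden layer outputs
\[
N^{-1/2}\sigma(x_{a(s)}-\tau_s),\qquad s=1,\dots,N,
\]
for some $N$, $a(s)\in\{1,2\}$ and $|\tau_s|\le1$, and the norms of its other matrices have product at most $B$. With $\ell$ hidden layers, such a network belongs to $\cS_\ell(B)$. The network $F_1$ is $1$-admissible.

\begin{lemma}\label{lem:foldS}
Let $m\ge64$ be a power of two, and let $F$ be $B$-admissible with $\ell$ hidden layers. There is a $CB$-admissible network $F'$ with $\ell+1$ hidden layers such that $F'^{(i)}=(2m)^{-1/2}F$ on $Q$ for all $i$. Here $C$ is an absolute constant.
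\end{lemma}

\begin{proof}
The first layer of $F'$ has $4m+2$ neurons. For each coordinate, their thresholds are the endpoints of the intervals $I_j$ and the point $1-1/(4m)$. Consider the tents
\[
h_j(t)=\sigma\Big(t-\frac{j-1/4}m\Big)-2\sigma\Big(t-\frac{j+1/4}m\Big)+\sigma\Big(t-\frac{j+3/4}m\Big).
\]
The tent $h_j$ equals $t-(j-1/4)/m$ on $I_j$ and vanishes on the other intervals. The vector with entries $m^{-1/2}h_j(x_a)$ and $m^{-1/2}S(x_a)$ is the image of the first layer under a linear map of norm at most $C$.

Let $U\in\{\pm1\}^{m\times m}$ be a Hadamard matrix, so that $m^{-1/2}U$ is orthogonal. Put
\[
V_{a,p}=\frac1m\sum_jU_{pj}h_j(x_a),\qquad Y_1=\frac1{4m}+2S(x_2),\qquad Y_2=\frac1{4m}+S(x_1).
\]
For each first-layer neuron $s$ of $F$, each row $p$ of $U$ and each sign, the second layer of $F'$ has a neuron with pre-activation
\[
N^{-1/2}\Big(\pm V_{a(s),p}-\frac{Y_{a(s)}+r\tau_s}m\Big).
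\]
These depend affinely on the numbers $V_{a,p}$ and $m^{-1/2}Y_a$, through a matrix of norm at most $C$. So the second matrix of $F'$ has norm at most $C$.

For $x=z_i+ry$ with $y\in Q$, we have $|V_{a,p}|=(Y_a+ry_a)/m$ and $Y_a+r\tau_s>0$. So the activations for the two signs add up to $(r/m)N^{-1/2}\sigma(y_{a(s)}-\tau_s)$. Sum over $p$ and the sign, and multiply by $(2m)^{-1/2}$. This is a linear map of norm $1$. Its output is $\lambda=r(2m)^{-1/2}$ times the first layer of $F$ at $y$. We feed it to the remaining layers of $F$, with their biases multiplied by $\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spec}}

Here we call $F$ $(\ell,\epsilon,K)$-hard if $\|F-A-g\|_{L^1}\ge\epsilon(1-N/K)$ for all affine $A$, all $N\ge0$ and all scalar $g\in\cS_\ell(N)$.

Suppose that $F$ is admissible and $(\ell-1,\epsilon,K)$-hard. Let $m\ge\max\{64\cdot3^\ell,(K/\epsilon)^2\}$ be a power of two. The derivation of \eqref{eq:lift} applies to $F'$, with $\kappa=(2m)^{-1/2}$ and with Lemma \ref{lem:elimS} in place of Lemma \ref{lem:elim}. For $g\in\cS_\ell(N)$ it gives
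\[
\|F'-A-g\|_{L^1}\ge m^2r^3\kappa\epsilon\Big(1-\frac{CNm^\delta}K-\frac{CN}{\epsilon\sqrt m}\Big).
\]
So $F'$ is $(\ell,\,\epsilon m^{-24},\,Km^{-\delta}/C)$-hard, for some $C=C(\ell,\delta)\ge1$.

Let $n\ge64\cdot3^L$ be a power of two, and put
\[
\epsilon_\ell=n^{1-2\cdot49^{\ell-1}},\qquad m_\ell=(n/\epsilon_\ell)^2=n^{4\cdot49^{\ell-1}},\qquad\delta=49^{-L}/2 .
\]
Then $\epsilon_{\ell+1}=\epsilon_\ell m_\ell^{-24}$ and $\prod_{\ell\le L}m_\ell^\delta\le\sqrt n$. Start from $F_1$, which is $(0,\epsilon_1,n)$-hard, and fold $L$ times. This yields a member of $\cS_{L+1}(B)$ that is $(L,\,n^{1-2\cdot49^L},\,c\sqrt n)$-hard, where $B\ge1$ and $c>0$ depend only on $L$.

Fix a power of two $n_0\ge64\cdot3^L$. Let $G_k$ be this network for $n=n_0M^{4k}$, minus its value at the origin. The $G_k$ are uniformly bounded on $Q$. Let $\cC(K)$ consist of the sums of an affine function and a scalar member of $\cS_L(K)$. By (S1), Lemma \ref{lem:single} applies with $\gamma=8\cdot49^L$. Again by (S1), the partial sums of $f_\theta$ lie in $\cS_{L+1}(B)$. So $f^\circ=f_\theta/B$ has the required properties. \qed

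\end{document}
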